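# Instance-optimal estimation of PC directions under the power spiked model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately principal component (PC) directions can be estimated under the power spiked model, separately for each population distribution. If the orientation of the population is unknown, no estimator can asymptotically beat the angle between the true direction and the linear span of the sample, even if everything else about the distribution is known. We construct one estimator of the principal subspace that attains this angle for every distribution in the model. It requires bounded fourth moments of the leading PC scores and nothing of the noise beyond its covariance matrix. We deduce a necessary and sufficient condition for consistent estimation of PC directions, a formula for the optimal angle, and the exact asymptotic minimax risk. When the ratio of the spike to the noise eigenvalues stays bounded, no estimator is optimal for every distribution.

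*Keywords:* HDLSS; Instance optimality; Large $p$ small $n$; Minimax risk; Span-reduction methodology.

## 1. Introduction

Principal component analysis (PCA) is routinely applied to high-dimension, low-sample-size (HDLSS) data, in which the dimension $d$ far exceeds the sample size $n$. Hall et al. [7] described the geometry of such data, and Jung and Marron [9] showed that a sample eigenvector may be consistent or asymptotically orthogonal to its target, depending on the eigenvalues. Yata and Aoshima [25] introduced the power spiked model, which prescribes neither a growth rate for the eigenvalues nor independence of the PC scores. Under conditions limiting the dependence in the noise, they proved that

$$\mathrm{Angle}(\hat h_j,h_j)=\mathrm{Arccos}\{(1+\kappa/\lambda_j)^{-1/2}\}+o_p(1).\tag{1}$$

Here $(\lambda_j,h_j)$ is a spiked eigenpair, $\hat h_j$ is the sample eigenvector, and $\kappa$ is the total noise variance divided by $n$. Their consistency theorems for directions, including the one for the cross-data-matrix method of [24], require $\kappa/\lambda_j\to0$.

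Sample eigenvectors have since been analysed in many regimes; see [5, 13, 16, 18, 21]. Minimax lower bounds of the correct order are known for Gaussian data [3, 4], and Gaussian rates are attainable when fourth and second moments are comparable in every direction [1]. Spherical PCA [12] and weighted PCA [8] deal with unequal noise levels, the latter optimally within a family of weighted estimators. James–Stein methods [17, 19] gain accuracy from prior information on the direction. These results concern particular estimators or particular families of distributions. They do not tell us the smallest angle that can be achieved for a given distribution with arbitrarily dependent noise, or whether it can be achieved without knowing that distribution.

This paper answers both questions. The smallest achievable angle is the angle between $h_j$ and the span of the sample, and a single procedure achieves it throughout the power spiked model. Comparison with an estimator that knows the distribution up to a symmetry follows work on discrete distributions [14, 20]. The lower bound is a familiar symmetry argument; compare [22]. Our main contribution is the matching upper bound, which to our knowledge is new.

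Let $X=[x_1,\dots,x_n]$ have i.i.d. columns from a distribution $F$ on $\mathbb R^d$ with mean zero and covariance matrix $\Sigma=\sum_{s=1}^d\lambda_sh_sh_s^T$, where $\lambda_1\ge\dots\ge\lambda_d>0$ and the $h_s$ are orthonormal. Put $z_{sk}=\lambda_s^{-1/2}h_s^Tx_k$. For a fixed integer $m<d$, write

$$x_k=H\Lambda^{1/2}z_k+g_k,$$

where $H=[h_1,\dots,h_m]$, $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$ and $z_k=(z_{1k},\dots,z_{mk})^T$. The noise $g_k$ satisfies $H^Tg_k=0$ and $E(g_kz_k^T)=0$, and it has covariance matrix $\Sigma_{(2)}=\sum_{s>m}\lambda_sh_sh_s^T$. Thus $\kappa=\mathrm{tr}(\Sigma_{(2)})/n$. Limits are taken as $n\to\infty$, and both $d$ and $F$ may change arbitrarily with $n$. We assume throughout:

**(A-i)** $E(z_{jk}^4)\le M$ for $j=1,\dots,m$, where $M$ is fixed.

**Remark 1.** The standing assumption of [25] is this bound for all $d$ scores. Under (A-i), the noise may have infinite fourth moments and may depend on $z_k$ in any way.

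Section 2 gives the lower bound. Section 3 introduces the span-reduction methodology and states its optimality. Section 4 evaluates the optimal angle, Section 5 treats individual PC directions, and Section 6 compares the method with conventional PCA. Proofs are in the Appendix.

## 2. The power spiked model and the span of the sample

Following [25], the eigenvalues form a power spiked model if, for some fixed positive integer $k_m$,

$$\mathrm{tr}(\Sigma_{(2)}^{k_m})/\lambda_m^{k_m}\to0.\tag{2}$$

Set $\lambda_s=0$ for $s>d$, and define

$$\rho=\max_{1\le s\le n}(1+\log s)^3\lambda_{m+s}.$$

Then $\lambda_{m+1}\le\rho\le(1+\log n)^3\lambda_{m+1}$. Since $s\lambda_{m+s}^{k_m}\le\mathrm{tr}(\Sigma_{(2)}^{k_m})$, condition (2) implies $\rho/\lambda_m\to0$. This is the only consequence of (2) that we use.

For a subspace $L$, let $P_L$ be the orthogonal projection onto $L$. For a unit vector $h$, define $\mathrm{Angle}(h,L)\in[0,\pi/2]$ by $\sin\mathrm{Angle}(h,L)=\mathrm{dist}(h,L)$. A nonzero vector is identified with the line it spans. Put

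$$V_t=\mathrm{span}(x_1,\dots,x_t),\qquad\theta_j=\mathrm{Angle}(h_j,V_n).$$

An *estimator* is a measurable, possibly randomized, map from the data to a subspace of dimension at most $m$.

**Theorem 2.1.** *Let $d>n$, and let $O$ be a Haar orthogonal matrix independent of $X$. For any estimator $\mathcal H$, which may depend on $F$, and any $j\le m$,*

$$\sin^2\mathrm{Angle}(Oh_j,\mathcal H(OX))\ge(1-\beta)\sin^2\theta_j,$$

*where $0\le\beta\le1$ and $E(\beta\mid X)\le m/(d-n)$.*

The difficulty of the individual distribution $F$ is measured by

$$R_j(F)=\inf_{\mathcal H}\sup_O E\{\sin^2\mathrm{Angle}(Oh_j,\mathcal H(OX))\},$$

where $O$ runs over the orthogonal matrices. The competitors in this infimum know all the eigenvalues and the joint law of all $d$ scores. Only the eigenbasis is unknown to them.

## 3. The span-reduction methodology

### 3.1. Construction

To attain $\theta_j$, one must locate $P_{V_n}h_j$ inside $V_n$. Fresh observations would reveal it, but every observation is needed to generate $V_n$. We therefore use each batch of observations twice: first to reduce the space generated by its predecessors, and then to enlarge that space.

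Let $\ell=\lceil\log n\rceil$ and $n'=n-2\ell$. Reserve the last $2\ell$ indices as two sets $J$ and $J'$ of size $\ell$; the set $J'$ is used only in Section 5. Let $R$ be the largest integer with $(2^R-1)\ell\le n'$, and take $n$ large enough that $R\ge2$. Divide $1,\dots,n'$ into consecutive batches $B_1,\dots,B_R$, with $|B_r|=2^{R-r}\ell$ for $r\ge2$. Then $|B_r|\le6|B_{r+1}|$ for all $r<R$. Let $V^{(r)}$ be the span of the first $r$ batches.

**Step 1.** Put $W_1=V^{(1)}$ and, for $r=1,\dots,R-1$,

$$W_{r+1}=\mathrm{span}\{P_{W_r}x_k,\ (I-P_{V^{(r)}})x_k:\ k\in B_{r+1}\}.$$

**Step 2.** Form the set

$$\mathcal Y=\Big\{\ell^{-1}\sum_{k\in J}\varepsilon_kP_{W_R}x_k:\ \varepsilon_k=\pm1\Big\}.$$

Select $m$ vectors from $\mathcal Y$ in turn, each as far as possible from the span of those already selected. Break ties by a fixed ordering of the sign vectors. Let $\check{\mathcal H}$ be the span of the selected vectors.

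We call this the *span-reduction (SR) methodology*. It is orthogonally equivariant, its only input besides the data is $m$, and it takes $O(dn^2)$ operations because $|\mathcal Y|\le2n$. The reduction in Step 1 resembles a randomized range finder [6], with observations in place of artificial random vectors. Step 2 is greedy $L_1$-PCA [10].

### 3.2. Optimality for every distribution

The following is our main result. It holds for any sequence of spectra.

**Theorem 3.1.** *Under (A-i), for every $j\le m$ and every fixed $c>0$,*

$$\sin^2\mathrm{Angle}(h_j,\check{\mathcal H})=\{1+o_p(1)\}\sin^2\theta_j+O_p(\rho/\lambda_j+n^{-c}).\tag{3}$$

*In particular, under (2), $\mathrm{Angle}(h_j,\check{\mathcal H})=\theta_j+o_p(1)$.*

**Corollary 3.1.** *Under (A-i) and (2), for every $j\le m$,*

$$E\{\sin^2\mathrm{Angle}(h_j,\check{\mathcal H})\}=R_j(F)+o(1)=E(\sin^2\theta_j)+o(1).$$

**Remark 2.** No relation between $d$ and $n$ is required. The spikes may coincide or be of different orders. If $\theta_j\to0$, then (3) still gives the optimal leading constant whenever $\sin^2\theta_j$ dominates the remainder.

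**Remark 3.** The mean is taken to be known and $m$ is given. Optimality refers to an unknown orientation, so it does not exclude gains from sparsity or other prior information. The reserved sets have only logarithmic size, and we make no claim about performance in small samples.

The next result shows that a remainder of order $\lambda_{m+1}/\lambda_j$ cannot be avoided in general.

**Proposition 3.1.** *Let $m=1$ and $d=n$, and let $\lambda\ge2$ satisfy $\log\lambda=o(n)$. For every sequence of estimators $\mathcal H$, there are distributions $F$ satisfying (A-i), $\lambda_1/\lambda\to1$ and $\lambda_2\to1$, such that*

$$P\{\sin^2\mathrm{Angle}(h_1,\mathcal H(X))\ge1/(200\lambda)\}\to1.$$

*For these distributions, an estimator that knows $F$ recovers the line through $Oh_1$ exactly from $OX$, for every $O$, with probability tending to one.*

Taking $\lambda$ fixed shows that Corollary 3.1 fails for every procedure when $\lambda_1/\lambda_2$ is allowed to stay bounded. The term $\rho/\lambda_j$ in (3) is sharp in the worst case up to a factor $(1+\log n)^3$. We do not know whether this factor can be removed.

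## 4. The optimal angle

For $a\ge0$, define the $m\times m$ matrix

$$\Theta(a)=\sum_{k=1}^n\frac{\Lambda^{1/2}z_kz_k^T\Lambda^{1/2}}{\|g_k\|^2+a}.$$

We use the following condition where stated. It restricts the direction of the noise, but neither its length nor its dependence on the scores.

**(A-ii)** $g_1\ne0$ almost surely, and $u=g_1/\|g_1\|$ satisfies $n\|E(uu^T)\|\to0$ and $\sup_{\dim L\le n}nP(\|P_Lu\|>t)\to0$ for each $t>0$.

**Theorem 4.1.** *Let $j\le m$.*

*(i) For any distribution and any deterministic $a$ with $a/(n\lambda_{m+1})\to\infty$,*

$$\sin^2\theta_j\le\{1+o_p(1)\}\,[\{I_m+\Theta(a)\}^{-1}]_{jj}.$$

*(ii) Under (A-ii),*

$$\sin^2\theta_j=\{1+o_p(1)\}\,[\{I_m+\Theta(0)\}^{-1}]_{jj}.$$

For $m=1$, part (ii) gives (1) with $\lambda_1/\kappa$ replaced by $\sum_k\lambda_1z_{1k}^2/\|g_k\|^2$. Thus the optimal angle depends on a score-weighted harmonic mean of the squared noise lengths, where (1) has their arithmetic mean.

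**Remark 4.** Suppose $g_1=r\xi$, where $r>0$ is random, $\xi=\sum_{s>m}\lambda_s^{1/2}w_sh_s$, and the $w_s$ are i.i.d. standard normal variables or random signs. Then (A-ii) holds if $\kappa/\lambda_{m+1}\to\infty$. Indeed, for $\dim L\le n$, the Hanson–Wright inequality [15] bounds both $P(\|\xi\|^2<n\kappa/2)$ and $P(\|P_L\xi\|^2>t^2n\kappa/2)$ by $2\exp(-c_tn\kappa/\lambda_{m+1})$ for large $n$. Moreover, $\|E(uu^T)\|\le2\lambda_{m+1}/(n\kappa)+P(\|\xi\|^2<n\kappa/2)$.

We can now solve the minimax problem for the full class considered in [25]. For $M\ge1$, let $\mathcal F_M$ consist of all mean-zero distributions with the given eigenvalues, arbitrary eigenvectors, and $E(z_{sk}^4)\le M$ for all $s\le d$.

**Corollary 4.1.** *Under (2), for every $j\le m$,*

$$\inf_{\mathcal H}\sup_{F\in\mathcal F_M}E\{\sin^2\mathrm{Angle}(h_j,\mathcal H)\}=\frac{M\kappa}{\lambda_j+M\kappa}+o(1),$$

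*and $\check{\mathcal H}$ attains this value.*

Hence $\kappa/\lambda_j\to0$ is necessary in the worst case. Section 6 shows that it can be far from necessary for a particular distribution.

## 5. Individual PC directions

When $m=1$, Theorem 3.1 already concerns a single direction. For general $m$, we use the separation condition of [25]:

**(A-iii)** $\liminf|\lambda_i/\lambda_j-1|>0$ for all $i\ne j$ in $\{1,\dots,m\}$.

The vectors $P_{V_n}h_1,\dots,P_{V_n}h_m$ need not be orthogonal, so PCA within $\check{\mathcal H}$ does not in general recover them. We correct for this with a cross product of independent estimates, as in [24].

Let $b=\lfloor n/4\rfloor$. Apply the SR methodology to $x_1,\dots,x_b$, let the columns of $U$ be an orthonormal basis of the result, and put $y_k=U^Tx_k$. Let $I_1$ and $I_2$ be the next two blocks of $b$ indices. For $I=I_1,I_2,J'$, define

$$S_I=\frac1{|I|}\sum_{k\in I}y_ky_k^T,\qquad A_I=\Big(\sum_{k\in I}w_kx_ky_k^T\Big)\Big(\sum_{k\in I}w_ky_ky_k^T\Big)^{-1},$$

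where $w_k=(y_k^TS_I^{-1}y_k)^{-1/2}$, with $w_k=0$ if $y_k=0$. Let $\Gamma$ be the symmetric part of $A_{I_1}^TA_{I_2}$, and let $o_j$ be the $j$-th unit eigenvector of $\Gamma^{1/2}S_{I_1}\Gamma^{1/2}$. Set

$$\check h_j=P_{\check{\mathcal H}}A_{J'}\Gamma^{-1/2}o_j.$$

**Theorem 5.1.** *Assume (A-i), (A-iii), (2) and $\kappa=O(\lambda_m)$. Then $\check h_j$ is well defined with probability tending to one, and $\check h_j=\pm P_{V_n}h_j+o_p(1)$ for $j\le m$. Moreover,*

$$\mathrm{Angle}(h_j,\check h_j)=\theta_j+o_p(1),\qquad\|\check h_j\|=\cos\theta_j+o_p(1).$$

The condition $\kappa=O(\lambda_m)$ covers the whole range in which the angles in (1) stay away from $\pi/2$. The length of $\check h_j$ estimates the accuracy achieved. For consistency, no condition on $\kappa$ is needed.

**Theorem 5.2.** *Under (A-i), (A-iii) and (2), the following are equivalent.*

*(a) There are estimators of the directions $Oh_1,\dots,Oh_m$ from $OX$, possibly depending on $F$, that are consistent uniformly in $O$.*

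*(b) $\theta_j=o_p(1)$ for all $j\le m$.*

*(c) The first $m$ eigenvectors of $\ell^{-1}\sum_{k\in J'}P_{\check{\mathcal H}}x_kx_k^TP_{\check{\mathcal H}}$ are consistent for $h_1,\dots,h_m$, up to sign.*

## 6. Comparisons with conventional PCA

Let $m=1$, and let $(\hat\lambda_1,\hat h_1)$ be the leading eigenpair of $XX^T/n$. Since $\hat\lambda_1\ge\max_k\|x_k\|^2/n$ and $\hat\lambda_1(h_1^T\hat h_1)^2\le h_1^TXX^Th_1/n$, we have

$$(h_1^T\hat h_1)^2\le\{1+o_p(1)\}\,n\lambda_1/\max_k\|x_k\|^2.\tag{4}$$

**Example 1 (heavy tails).** Let $F$ be a multivariate $t$-distribution with five degrees of freedom, $\lambda_1=d^{1/2}$ and $\lambda_2=\dots=\lambda_d=1$. The radial factors do not change $V_n$, so $\theta_1$ has the same law as for Gaussian data. By Corollaries 3.1 and 4.1, the SR estimator is consistent when $n/d^{1/2}\to\infty$. In contrast, $\max_k\|x_k\|^2$ has order at least $n^{2/5}d$ in probability. By (4), $\hat h_1$ is asymptotically orthogonal to $h_1$ when $n=o(d^{5/6})$.

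**Example 2 (unlabelled batch effects).** Let $g_k$ be uniform on the vectors $\pm(d-1)^{1/2}u_i$, where $u_1,\dots,u_{d-1}$ is an unknown orthonormal basis of $h_1^\perp$. Let $z_{1k}$ be standard normal and independent of $g_k$, and let $\lambda_1=d^\alpha$ with $0<\alpha<1/2$. Then (2) holds. All noise vectors have the same length, so weighting by noise level changes nothing. By (4), conventional PCA is asymptotically orthogonal to $h_1$ when $n=o(d^{1-\alpha})$.

However, two observations with the same index $i$ have $h_1$ in their span. If no index is repeated, then $\cos^2\theta_1\le\Theta(0)=O_p(n\lambda_1/d)$. Hence consistent estimation is possible if and only if $n/d^{1/2}\to\infty$, whatever the value of $\alpha$. If $n^2/d\to t\in(0,\infty)$, the angle of the SR estimator converges in law to $\pi/2$ with probability $e^{-t/2}$ and to $0$ otherwise. Thus the optimal angle can remain random.

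**Example 3 (failure of sample splitting).** Let $d=n^4$, and let $L\ni h_1$ be a subspace of dimension $\lfloor n/2-n^{2/3}\rfloor$. With probability $1/2$, draw a Gaussian vector on $L$ with variance $t^2$ along $h_1$ and variance $1$ on $L\cap h_1^\perp$. Otherwise, draw a Gaussian vector on $\mathrm{span}(h_1)\oplus L^\perp$ with variance $d^{1/2}$ along $h_1$ and variance $1$ on $L^\perp$.

With probability tending to one, $L\subset V_n$ and $\theta_1=0$. Among the first $n-4n^{2/3}$ observations, however, fewer than $\dim L$ are of the first kind with probability tending to one. At $t=0$, these observations are linearly independent, and the squared cosine between their span and $h_1$ is $O_p(nd^{-1/2})$. By continuity it is still $o_p(1)$ if $t=t_n>0$ is small enough. An estimator confined to the span of the first $(1-\epsilon)n$ observations therefore fails completely, for any fixed $\epsilon>0$, while the SR estimator is consistent.

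## Appendix A.

Write $\mu=\lambda_{m+1}$, $K=m^2M$ and $\tau(b)=\sum_{s=1}^b\lambda_{m+s}$. Let $(x,z,g)$ denote a generic observation, so that $E\|z\|^4\le K$. Constants $C$ depend only on $m$, $M$ and $c$. Ky Fan's inequality and the definition of $\rho$ give

$$E\|P_Lg\|^2\le\tau(\dim L),\qquad\tau(b)\le\frac{C\rho b}{(1+\log b)^3}\quad(1\le b\le n).\tag{A.1}$$

Also, $\tau(ib)\le i\tau(b)$ for positive integers $i$. When we distinguish asymptotic cases, we pass to subsequences.

**Lemma 1.** *Let $\mathcal E\subset\mathbb R^d$ be measurable with $\alpha=E(\|z\|^21_{x\notin\mathcal E})\le1/4$. For $b$ observations, put*

$$G=\frac1b\sum_k1_{x_k\in\mathcal E}z_kz_k^T,\qquad N=\frac1b\sum_k1_{x_k\in\mathcal E}g_kz_k^TG^{-1}.$$

*The event $\mathcal G=\{G\succeq I_m/2\}$ has probability at least $1-16K/b$. On $\mathcal G$, the columns of $H\Lambda^{1/2}+N$ lie in the span of the observations. For any fixed orthogonal projection $P$, we have on $\mathcal G$*

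$$\sum_{j\le m}\lambda_j\,\mathrm{dist}^2(Ph_j,\mathrm{span}\{Px_k\})\le\|PN\|_F^2,$$

*and*

$$E(1_{\mathcal G}\|PN\|_F^2)\le4\mu\alpha+4b^{-1}E(1_{x\in\mathcal E}\|z\|^2\|Pg\|^2).$$

*Proof of Lemma 1.* We have $EG\succeq3I_m/4$ and $E\|G-EG\|_F^2\le K/b$, so Chebyshev's inequality bounds $P(\mathcal G^c)$. The identity

$$b^{-1}\sum_k1_{x_k\in\mathcal E}x_kz_k^TG^{-1}=H\Lambda^{1/2}+N$$

gives the assertions about spans. Since $E(gz^T)=0$, Schwarz's inequality applied to each column gives

$$\|E(1_{x\in\mathcal E}gz^T)\|_F^2=\|E(1_{x\notin\mathcal E}gz^T)\|_F^2\le\mu\alpha.$$

Adding the variance of the average and using $\|G^{-1}\|\le2$ proves the last bound. □

Put $p=1/(16K)$, and let $T$ be the smallest nonnegative number with $P(\|g\|^2>T)\le p$. Then $P(\|g\|^2\ge T)\ge p$ and $T\le n\kappa/p$. The set $\mathcal E=\{\|g\|^2\le T\}$ has $\alpha\le(Kp)^{1/2}=1/4$. For this choice, Lemma 1 gives

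$$E(1_{\mathcal G}\|N\|_F^2)\le\mu+4mT/b.\tag{A.2}$$

**Lemma 2.** *For $b$ observations and a fixed orthogonal projection $P$,*

$$E\sup_{\|v\|\le1}\frac1b\sum_k|v^TPg_k|\le\mu^{1/2}+2(E\|Pg\|^2/b)^{1/2}.$$

*Moreover, as $b\to\infty$, the reciprocal of $\inf_{\|a\|=1}b^{-1}\sum_k|a^Tz_k|$ is $O_p(1)$.*

*Proof of Lemma 2.* Each $E|v^TPg|$ is at most $\mu^{1/2}$. By symmetrization and contraction [11], the expected supremum of the centred average is at most $2E\|b^{-1}\sum_k\varepsilon_kPg_k\|$, where the $\varepsilon_k$ are independent random signs. This is at most $2(E\|Pg\|^2/b)^{1/2}$.

For the second assertion, Hölder's inequality gives, for unit $a$,

$$\frac1b\sum_k|a^Tz_k|\ge\Big\{\frac1b\sum_k(a^Tz_k)^2\Big\}^{3/2}\Big\{\frac1b\sum_k\|z_k\|^4\Big\}^{-1/2}.$$

The first average on the right is $1+o_p(1)$ uniformly in $a$, and the second is $O_p(1)$. □

**Lemma 3.** *For $j\le m$, $\mathrm{dist}^2(h_j,W_R)=\mathrm{dist}^2(h_j,V_{n'})+o_p(\rho/\lambda_j)$.*

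*Proof of Lemma 3.* Let $W_r'=\mathrm{span}\{P_{W_r}x_k:k\in B_{r+1}\}$. By induction, $W_r'\subset W_r\subset V^{(r)}$ and $W_{r+1}=W_r'\oplus(V^{(r+1)}\ominus V^{(r)})$. Hence $V_{n'}\ominus W_R$ is the orthogonal sum of the spaces $W_r\ominus W_r'$, and

$$\mathrm{dist}^2(h_j,W_R)=\mathrm{dist}^2(h_j,V_{n'})+\sum_{r<R}\mathrm{dist}^2(P_{W_r}h_j,W_r').$$

Condition on the first $r$ batches, and put $b=|B_{r+1}|$. Then $W_r$ is fixed and $\dim W_r\le2|B_r|\le12b$. Apply Lemma 1 to $B_{r+1}$ with $P=P_{W_r}$ and $\mathcal E=\{\|z\|^2\le t\}$, where $t=4K(1+\log b)^{3/2}$. Here $\alpha\le K/t$. Writing $\mathcal G_r$ for the resulting event, we obtain from (A.1) that

$$E\{1_{\mathcal G_r}\lambda_j\mathrm{dist}^2(P_{W_r}h_j,W_r')\}\le\frac{4\mu K}t+\frac{48t\tau(b)}b\le\frac{C\rho}{(1+\log b)^{3/2}}.$$

The values of $b$ are distinct numbers of the form $2^i\ell$ with $i\ge0$. These bounds therefore sum to $O\{\rho(\log\ell)^{-1/2}\}$, while $\sum_rP(\mathcal G_r^c)\le32K/\ell\to0$. Markov's inequality completes the proof. □

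**Lemma 4.** *For $j\le m$, $\mathrm{dist}^2(h_j,\check{\mathcal H})=\mathrm{dist}^2(h_j,W_R)+O_p(\mu/\lambda_j)$.*

*Proof of Lemma 4.* Write $P=P_{W_R}$. This projection has rank at most $2\ell$ and is independent of the observations in $J$. By Lemma 2,

$$\eta:=\max_{\varepsilon}\Big\|\ell^{-1}\sum_{k\in J}\varepsilon_kPg_k\Big\|=\sup_{\|v\|\le1}\ell^{-1}\sum_{k\in J}|v^TPg_k|=O_p(\mu^{1/2}).$$

Every element of $\mathcal Y$ is within $\eta$ of the column space $L$ of $PH$, and $\dim L\le m$.

We bound the greedy error by the argument of Binev et al. [2]. Continue the selection for one more step. Let $v_1,\dots,v_{m+1}$ be the selected vectors, and let $\sigma_i$ be the distance of $v_i$ from the span of its predecessors. Then $\sigma_1\ge\dots\ge\sigma_{m+1}$. Suppose $\sigma_{m+1}>0$, and let $u_1,\dots,u_{m+1}$ be the Gram–Schmidt basis. We have

$$v_i=\sigma_iu_i+\sum_{s<i}(v_i^Tu_s)u_s,\qquad|v_i^Tu_s|\le\sigma_s.$$

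Thus $t_i=\sigma_i\mathrm{dist}(u_i,L)$ satisfies $t_i\le\eta+\sum_{s<i}t_s$, so $t_i\le2^{i-1}\eta$. Since $\sum_{i\le m+1}\mathrm{dist}^2(u_i,L)\ge1$, it follows that $\sigma_{m+1}\le2^{m+1}\eta$. This bound is trivial if $\sigma_{m+1}=0$.

For any unit vector $v\perp\check{\mathcal H}$, we have $\ell^{-1}\sum_{k\in J}|v^TPx_k|=\max_{y\in\mathcal Y}v^Ty\le\sigma_{m+1}$. Therefore

$$\ell^{-1}\sum_{k\in J}|v^TPH\Lambda^{1/2}z_k|\le(2^{m+1}+1)\eta.$$

By Lemma 2, $\|\Lambda^{1/2}H^TPv\|=O_p(\mu^{1/2})$ uniformly in such $v$. Hence $\lambda_j\mathrm{dist}^2(Ph_j,\check{\mathcal H})=O_p(\mu)$. As $\check{\mathcal H}\subset W_R$, Pythagoras' theorem gives the result. □

It remains to show that the reserved observations are not needed in the span. The idea is that observations with long noise vectors have little influence, and the sample contains a random number of them. It is related to Wilson's bystander argument for threshold widths [23].

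**Lemma 5.** *Fix $j\le m$ and $c>0$. Put $D_t=\mathrm{dist}^2(h_j,V_t)$ and $\delta=\rho/\lambda_j+n^{-c}$. Then $D_{n'}=\{1+o_p(1)\}D_n+O_p(\delta)$.*

*Proof of Lemma 5.* If $T\le n\rho$, then (A.2) gives $0\le D_n\le D_{n'}=O_p(\rho/\lambda_j)$. We may therefore assume $T>n\rho$.

Put $\phi_t=-\log(D_t+\delta)$. This is nondecreasing in $t$ and symmetric in $x_1,\dots,x_t$. It takes values in an interval of length at most $\Lambda_*=1+\log(1+n^c)$. Let $A=\{x:\|g\|^2\ge T\}$ and $\psi=1_A/P(A)$, so that $E\psi=1$ and $\mathrm{Var}(\psi)\le1/p$.

Fix $t$ with $n'<t\le n$. By symmetry and Schwarz's inequality,

$$|E[\{\psi(x_t)-1\}\phi_t]|=\Big|\mathrm{Cov}\Big(\frac1t\sum_{k\le t}\psi(x_k),\phi_t\Big)\Big|\le\frac{\Lambda_*}{(pt)^{1/2}}.$$

By independence, $E[\{\psi(x_t)-1\}\phi_{t-1}]=0$. Hence

$$E(\phi_t-\phi_{t-1})\le p^{-1}E\{1_A(x_t)(\phi_t-\phi_{t-1})\}+\Lambda_*(pt)^{-1/2}.\tag{A.3}$$

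Let $Q=I-P_{V_{t-1}}$ and $e=Qh_j/\|Qh_j\|$, with $e=0$ if $Qh_j=0$. Then $D_t=(1-\omega)D_{t-1}$, where $\omega=(e^Tx_t)^2/\|Qx_t\|^2\in[0,1]$ and $0/0=0$. Treating $\omega\le1/2$ and $\omega>1/2$ separately gives $\phi_t-\phi_{t-1}\le2\Lambda_*\omega$.

Let $L=\mathrm{span}(g_1,\dots,g_{t-1})$. Since $V_{t-1}\subset\mathrm{span}(H)\oplus L$, we have $\|Qx_t\|^2\ge\|g_t\|^2-\|P_Lg_t\|^2$. According as $\|P_Lg_t\|^2$ exceeds $T/2$ or not, we find that

$$1_A(x_t)\,\omega\le2\{\|P_Lg_t\|^2+(e^Tx_t)^2\}/T.$$

Given $x_1,\dots,x_{t-1}$, the right side has mean at most $2\{\tau(n)+e^T\Sigma e\}/T$. Because $e=Qe$,

$$e^T\Sigma e\le\mu+\sum_{i\le m}\lambda_i\mathrm{dist}^2(h_i,V_{t-1}).$$

Apply Lemma 1 and (A.2) with $b=t-1$, using $\omega\le1$ outside $\mathcal G$. Together with (A.1) and $T>n\rho$, this gives

$$E\{1_A(x_t)\omega\}\le C\{\tau(n)/T+n^{-1}\}\le C(\log n)^{-3}.$$

Summing (A.3) over the $2\ell$ values of $t$ yields

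$$E(\phi_n-\phi_{n'})\le C\ell\Lambda_*\{(\log n)^{-3}+n^{-1/2}\}\to0.$$

Thus $(D_{n'}+\delta)/(D_n+\delta)\to1$ in probability. □

**Lemma 6.** *Assume (A-iii). Let $B=O+o_p(1)$, where $O$ is a possibly random $m\times m$ orthogonal matrix, and let $G=I_m+o_p(1)$ be symmetric. Then the $j$-th unit eigenvector of $A=B\Lambda^{1/2}G\Lambda^{1/2}B^T$ is $\pm Oe_j+o_p(1)$, where $e_j$ is the $j$-th coordinate vector.*

*Proof of Lemma 6.* In the positive semidefinite order, $I_m+A/\lambda_j$ lies between $\{1\pm o_p(1)\}B(I_m+\Lambda/\lambda_j)B^T$. Its inverse is therefore $O(I_m+\Lambda/\lambda_j)^{-1}O^T+o_p(1)$. The $j$-th smallest eigenvalue of the main term is $1/2$, and (A-iii) separates it from the others by a fixed amount. The Davis–Kahan theorem gives the result. □

*Proof of Theorem 2.1.* Multiplying $O$ on the right by an orthogonal map that fixes $V_n$ pointwise changes neither its conditional law given $X$ nor $OX$. Hence, given $X$ and $OX$,

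$$Oh_j=OP_{V_n}h_j+(\sin\theta_j)\,\xi,$$

where $\xi$ is uniform on the unit sphere of $(OV_n)^\perp$. This space has dimension at least $d-n$. The subspace $L=(\mathcal H+OV_n)\ominus OV_n$ has dimension at most $m$ and is conditionally independent of $\xi$. We have

$$\mathrm{dist}^2(Oh_j,\mathcal H)\ge\mathrm{dist}^2(Oh_j,\mathcal H+OV_n)=(1-\|P_L\xi\|^2)\sin^2\theta_j.$$

Take $\beta=\|P_L\xi\|^2$. □

*Proofs of Theorem 3.1 and Corollary 3.1.* Lemmas 3, 4 and 5 together give (3). Under (2), the remainder is $o_p(1)$, so bounded convergence shows that the risk of $\check{\mathcal H}$ is $E(\sin^2\theta_j)+o(1)$. By equivariance, this risk is at least $R_j(F)$.

If $d>2n$, Theorem 2.1 gives $R_j(F)\ge(1-m/n)E(\sin^2\theta_j)$. If $d\le2n$, then $\kappa\le2\mu$, and (A.2) gives $\sin^2\theta_j=O_p(\mu/\lambda_j)$. In that case all three quantities in the corollary tend to zero. □

*Proof of Proposition 3.1.* First let $h$ be uniform on the unit sphere, and let $x_k=(\lambda-1)^{1/2}\zeta_kh+w_k$ with independent standard normal $\zeta_k\in\mathbb R$ and $w_k\in\mathbb R^n$. Given the $\zeta_k$, a sufficient statistic for $h$ is $Y\sim N(h,\sigma^2I_n)$, where $\sigma^{-2}=(\lambda-1)\sum_k\zeta_k^2$. With probability tending to one, $1/(2\lambda)\le n\sigma^2\le2$ and $\|Y\|\le3$.

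The uniform measure of the unit vectors within distance $t$ of a given line is at most $t^{n-1}$. The ball of radius $3$ has volume at most $(18\pi e/n)^{n/2}$, and the density of $Y$ given $h$ is at most $(2\pi\sigma^2)^{-n/2}$. With $t^2=1/(100\lambda)$, we obtain

$$P\{\mathrm{dist}(h,\mathcal H)\le t\}\le(18e\lambda)^{n/2}t^{n-1}+o(1)=10\lambda^{1/2}(0.18e)^{n/2}+o(1)\to0.$$

Now draw $N$ independent points $a_1,\dots,a_N$ from this Gaussian law, and let $F$ be uniform on $\{\pm a_i\}$. After averaging over the points, a sample from $F$ with no repeated index is a Gaussian sample. A repetition has probability at most $n^2/N$. For fixed $n$ and $N\to\infty$, the eigenvalues of $F$, its leading direction and the fourth moment of its first score converge to their Gaussian values. Choosing $N=N_n$ large enough and applying Fubini's theorem gives deterministic distributions with the stated lower bound and $M=4$.

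We may also require that the norms of the $a_i$ are distinct, their inner products are nonzero, and any $n$ of them are linearly independent, since this holds almost surely. Given $F$ and $OX$, the norms then identify the indices, and the inner products identify the signs up to one common sign. When no index is repeated, this determines $\pm O$. □

*Proof of Theorem 4.1.* Take $a=0$ in case (ii). Put $s_k=\Lambda^{1/2}z_k$ and $\tilde g_k=(g_k,a^{1/2}e_k)\in\mathbb R^{d+n}$. Let $q_k$ be the component of $\tilde g_k$ orthogonal to $\tilde g_1,\dots,\tilde g_{k-1}$. In case (i), every $q_k$ is nonzero. In case (ii), (A-ii) and a union bound give

$$\min_k\|q_k\|/\|\tilde g_k\|=1-o_p(1).\tag{A.4}$$

Define matrices $\beta_k$ with $m$ columns by $\beta_0=0$ and

$$\beta_k=\beta_{k-1}+q_k(s_k-\beta_{k-1}^T\tilde g_k)^T/\|q_k\|^2,$$

omitting the update if $q_k=0$. When all $q_k$ are nonzero, we have $\beta_n^T\tilde g_k=s_k$ for every $k$, and for $v\in\mathbb R^m$,

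$$\|\beta_nv\|^2=\sum_k(v^Ts_k-v^T\beta_{k-1}^T\tilde g_k)^2/\|q_k\|^2.\tag{A.5}$$

Let $\Pi_k$ project onto the column space of $\beta_{k-1}$, and put $\Delta^2=\sum_k\|\Pi_k\tilde g_k\|^2/\|\tilde g_k\|^2$. The projection $\Pi_k$ has rank at most $m$, is independent of $x_k$, and annihilates $(0,e_k)$. Thus $E\Delta^2\le mn\mu/a$ in case (i), and $E\Delta^2\le mn\|E(uu^T)\|$ in case (ii). In both cases $\Delta=o_p(1)$.

Since $\|\beta_{k-1}v\|\le\|\beta_nv\|$, the triangle inequality gives

$$\Big|\Big\{\sum_k\frac{(v^Ts_k-v^T\beta_{k-1}^T\tilde g_k)^2}{\|\tilde g_k\|^2}\Big\}^{1/2}-\{v^T\Theta(a)v\}^{1/2}\Big|\le\Delta\|\beta_nv\|.$$

As $\|q_k\|\le\|\tilde g_k\|$, (A.5) implies $\beta_n^T\beta_n\succeq(1+\Delta)^{-2}\Theta(a)$. In case (ii), (A.4) also gives $\beta_n^T\beta_n\preceq\{1+o_p(1)\}\Theta(0)$.

The squared distance from $(h_j,0)$ to the span of the vectors $(x_k,a^{1/2}e_k)$ is

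$$\min_{\gamma\in\mathrm{span}\{\tilde g_k\}}\{\|e_j-\beta_n^T\gamma\|^2+\|\gamma\|^2\}=[(I_m+\beta_n^T\beta_n)^{-1}]_{jj}.$$

It is at least $\sin^2\theta_j$, with equality when $a=0$. Both assertions follow. □

*Proof of Corollary 4.1.* For the upper bound, take any sequence in $\mathcal F_M$. We may assume that $\kappa/\lambda_j$ is bounded, since the bound is trivial when it tends to infinity. Put $N_0=n^{-1}\sum_kg_kz_k^T$. For each $i\le m$, Schwarz's inequality gives $E\|N_0e_i\|^2\le M\kappa$. Apply Lemma 1 with $\mathcal E=\mathbb R^d$, for which $G=I_m+o_p(1)$. With probability tending to one, $V_n$ contains $h_j+\xi$, where $\xi\perp h_j$ and $\xi=\lambda_j^{-1/2}N_0e_j+o_p(1)$. Hence $\sin^2\theta_j\le\|\xi\|^2/(1+\|\xi\|^2)$. Jensen's inequality and Corollary 3.1 give the upper bound.

For the lower bound, we may assume that $\kappa/\lambda_j$ stays away from zero, so that $\kappa/\mu\to\infty$. Let $z_{sk}=M^{1/2}\chi_k\varepsilon_{sk}$, where the $\chi_k$ are Bernoulli variables with mean $1/M$, the $\varepsilon_{sk}$ are random signs, and all are independent. This distribution and its rotations belong to $\mathcal F_M$. There are $\{1+o_p(1)\}n/M$ nonzero observations. Condition on the $\chi_k$ and apply Remark 4 and Theorem 4.1(ii) to these observations. Their matrix $\Theta(0)$ lies between $\{1\pm o_p(1)\}\Lambda/(M\kappa)$. Thus $\sin^2\theta_j=M\kappa/(\lambda_j+M\kappa)+o_p(1)$, and Corollary 3.1 completes the proof. □

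*Proof of Theorem 5.1.* By Lemma 1 and (A.2), with probability tending to one, $V_b$ contains the columns of $H+N'$, where $H^TN'=0$ and $\|N'\|^2=O_p\{(\mu+\kappa)/\lambda_m\}=O_p(1)$. Hence $H^TP_{V_b}H\succeq(I_m+N'^TN')^{-1}$. By Theorem 3.1, $(P_{V_b}-UU^T)H=o_p(1)$. Therefore $U$ has $m$ columns with probability tending to one, and $B=U^TH$ satisfies $\|B^{-1}\|=O_p(1)$.

Write $D=B\Lambda^{1/2}$ and $f_k=D^{-1}y_k=z_k+D^{-1}U^Tg_k$. Note that $\|D^{-1}\|=O_p(\lambda_m^{-1/2})$. Each of the blocks $I=I_1,I_2,J'$ is independent of $U$, so $|I|^{-1}\sum_{k\in I}\|f_k-z_k\|^2=O_p(\mu/\lambda_m)=o_p(1)$. It follows that

$$S_I=B\Lambda^{1/2}\{I_m+o_p(1)\}\Lambda^{1/2}B^T.\tag{A.6}$$

In particular, with probability tending to one, $1/2\le w_k\|f_k\|\le2$ for all $k\in I$ with $f_k\ne0$. Put $G_I=|I|^{-1}\sum_{k\in I}w_kf_kf_k^T$. By Schwarz's inequality,

$$a^TG_Ia\ge\frac{(|I|^{-1}\sum_{k\in I}|a^Tf_k|)^2}{2|I|^{-1}\sum_{k\in I}\|f_k\|},$$

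so Lemma 2 gives $\|G_I^{-1}\|=O_p(1)$.

From $x_k=HB^{-1}y_k+(I_d-HB^{-1}U^T)g_k$, we obtain

$$A_I=HB^{-1}+(I_d-HB^{-1}U^T)N_I,\qquad N_I=\Big(\frac1{|I|}\sum_{k\in I}w_kg_kf_k^T\Big)G_I^{-1}D^{-1}.$$

Here $H^TN_I=0$. If a matrix $U'$ with at most $m$ columns is independent of block $I$ and has norm $O_p(1)$, then

$$\|U'^TN_I\|\le O_p(\lambda_m^{-1/2})\,\frac1{|I|}\sum_{k\in I}\|U'^Tg_k\|=O_p\{(\mu/\lambda_m)^{1/2}\}=o_p(1).\tag{A.7}$$

For $I=I_1,I_2$, Lemma 2 with $P=I_d$ gives $\|N_I\|^2=O_p\{(\mu+\kappa)/\lambda_m\}=O_p(1)$. Apply (A.7) with $U'=U$ for each block, with $U'=N_{I_1}$ for $I_2$, and with an orthonormal basis of $\check{\mathcal H}$ for $J'$. This yields

$$\Gamma=(BB^T)^{-1}+o_p(1),\qquad P_{\check{\mathcal H}}A_{J'}=P_{\check{\mathcal H}}HB^{-1}+o_p(1).$$

The matrix $O=(BB^T)^{-1/2}B$ is orthogonal, and $\Gamma^{1/2}B=O+o_p(1)$. By (A.6) and Lemma 6, $o_j=\pm Oe_j+o_p(1)$, so $\Gamma^{-1/2}o_j=\pm Be_j+o_p(1)$. Consequently,

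$$\check h_j=\pm P_{\check{\mathcal H}}h_j+o_p(1)=\pm P_{V_n}h_j+o_p(1),$$

where the last step uses Theorem 3.1 and $\check{\mathcal H}\subset V_n$. Finally, $\|P_{V_n}h_j\|\ge\|B^{-1}\|^{-1}$ is bounded away from zero in probability, which gives the assertion about angles. □

*Proof of Theorem 5.2.* Corollary 3.1 shows that (a) implies (b), and equivariance shows that (c) implies (a).

Assume (b). Let $U$ now be an orthonormal basis of $\check{\mathcal H}$, and put $B=U^TH$. By Theorem 3.1, $B^TB=I_m+o_p(1)$, so $B=O+o_p(1)$ for an orthogonal matrix $O$. Since $U$ is independent of the observations in $J'$, the derivation of (A.6) applies with $I=J'$. By Lemma 6, the $j$-th eigenvector in (c) is

$$\pm UBe_j+o_p(1)=\pm P_{\check{\mathcal H}}h_j+o_p(1)=\pm h_j+o_p(1).\qquad\square$$
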